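\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{The}{Theorem}
\newtheorem{Def}{Definition}
\newtheorem{Lem}{Lemma}
\newtheorem{Rem}{Remark}
\newcommand{\pf}{\noindent\textbf{Proof: }}
\newcommand{\eop}{\hfill\rule{0.08in}{0.08in}\medskip}
\newcommand{\one}{\mathbf{1}}
\newcommand{\NN}{\mathcal{N}}

\begin{document}

\title{The Filling Order of Bike Sharing Systems\\ with Large Stations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which stations of a bike sharing system become empty or full when riders who meet a full station are deflected by a second routing matrix. The number $N$ of stations and the rates are fixed, arrivals are renewal processes, riding times have finite means, and the two matrices satisfy a joint connectivity condition. The capacities and the fleet grow in proportion. We show that, on the fluid scale, the bikes end up filling the stations in a fixed order, which has no ties for almost every demand vector. The order does not depend on the capacities, the fleet or the riding times, and it is found by solving at most $N$ linear systems. Along the fluid limit, the total stock of the first $j$ stations never decreases, and no two phases of the motion have the same set of empty or full stations. Hence there are fewer than $2^{N}$ phases. Some nearly homogeneous systems have at least $2^{\lfloor N/4\rfloor}$ phases, and exact prediction of their fluid stock-outs is PSPACE-hard. Finally, the limiting failure rate is a step function of the fleet size. It is unimodal when the two matrices coincide, while in general all but three of its jumps can take arbitrary nonzero values.

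\vskip 0.4cm
\textbf{Keywords:} Bike sharing systems, problematic stations, deflection, fluid limit, bottleneck analysis.
\end{abstract}

\section{Introduction}

A docked bike sharing system fails its users in two ways. An empty station turns a user away, and a full station sends a rider elsewhere. Stations in either condition are called problematic. When demand is unbalanced, more docks and more bikes do not remove them. An operator therefore needs to know which stations will be problematic, when this will happen, and how the answer depends on the fleet.

Li, Qian and Fan \cite{LQF} study a model with renewal arrivals, general riding times and two routing matrices: a matrix $P$ for first rides and a matrix $A=(\alpha_{ij})$ for deflected rides. They assume asymptotically balanced rates and capacities of order $\sqrt n$, so all stocks vanish on the fluid scale $n$. We keep the two matrices, drop the balance assumption, and take capacities of order $n$. None of the theorems of \cite{LQF} is used below.

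Three lines of earlier work are close to our question. \textbf{(a)} With unlimited docks, the bikes accumulate at the bottleneck stations; see Gordon and Newell \cite{GN}, and George and Xia \cite{GX} for vehicle rental. The fluid model is then that of Chen and Mandelbaum \cite{CM}. A buffer that has drained stays empty there, so the motion has at most $N$ phases. \textbf{(b)} With finite docks, the Markovian model has a product-form stationary law if deflected rides behave like first rides, so that $A=P$; see Economou and Fakinos \cite{EF} and Fricker and Tibi \cite{FT}. In that case the long-run stocks can be read from the product form, which also underlies the recent control results of Elmachtoub and Shi \cite{ES}. Fricker and Gast \cite{FG} optimize the fleet of a homogeneous system with many stations. \textbf{(c)} For open fluid networks with a separate overflow matrix, Fleuren \cite{F} derives dynamic and steady-state equations, and Fleuren, Jansen, Lefeber and Nazarathy \cite{FJLN} solve the traffic equations with at most $N^{2}$ linear systems, extending Goodman and Massey \cite{GM}. Their spectral radius condition gives a unique solution. It fails in a closed system, where the solutions form a curve. Massai, Como and Fagnani \cite{MCF} study equilibria and stability in a related flow network with one routing matrix.

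{\bf Contributions of this paper:} We obtain three groups of results, under the assumptions of Section 2. The first is the filling order (Theorems \ref{thm:order} and \ref{thm:long}). It is determined by the demand rates, $P$ and $A$, and it describes the long-run stocks for all capacities and fleets at once, without a product form. It also governs the transient, since bikes move monotonically toward the front of the order.

The second group concerns the successive sets of problematic stations. In the fluid limit no set occurs in two phases (Theorem \ref{thm:norepeat}). Together with Theorem \ref{thm:many}, this places the largest possible number of phases between $2^{\lfloor N/4\rfloor}$ and $2^{N}-1$, in contrast with (a). We know of no earlier bound of either kind for overflow networks. The lower bound holds even when $A=P$, and its construction also shows that stock-outs are hard to predict at high precision (Theorem \ref{thm:pspace}). Related phenomena are known in other models. Cominetti, Correa and Olver \cite{CCO} find exponentially many phases under selfish routing, and Gamarnik and Katz \cite{GK} prove undecidability for general reflection matrices.

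The third group describes the failure rate as a function of the fleet (Theorems \ref{thm:rates} and \ref{thm:shape}). It is unimodal when $A=P$, but a separate deflection matrix can give it about $N/2$ local minima.

{\bf Organization of this paper:} Section 2 states the model and Section 3 defines its fluid network. Section 4 proves the fluid limit. Section 5 constructs the filling order, and Section 6 studies the phases. Section 7 treats performance measures, and Section 8 lists open questions.

{\bf Useful notation:} Vectors are columns, $\one$ is a vector of ones, $e_i$ is a unit vector, and $|x|=\sum_i|x_i|$. Inequalities between vectors, including strict ones, hold in every coordinate. We write $z=z^{+}-z^{-}$ for the positive and negative parts and $[N]=\{1,\ldots,N\}$. For $B\subset[N]$ and a vector $\pi$, we put $\pi(B)=\sum_{i\in B}\pi_i$. Uniform convergence on compact sets is abbreviated u.o.c.

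\section{Model Description}

In this section, we specify a sequence of systems indexed by $n$. Only the capacities and the initial stocks depend on $n$.

\textbf{(1) Stations:} There are $N\geq2$ stations. Station $i$ has $K_i^n$ docks and starts with $C_i^n\leq K_i^n$ bikes, and the roads start empty. We assume that
\[
K_i^n/n\to K_i\in(0,\infty),\qquad C_i^n/n\to C_i,\qquad 0<C<|K|,\quad\text{where }C=\sum_iC_i .
\]
Put $D=\min\{C,|K|-C\}$.

\textbf{(2) Arrival processes:} Users arrive at the stations by independent renewal processes $S_i$. The interarrival times at station $i$ are positive, with mean $1/\lambda_i\in(0,\infty)$. A user rents a bike if there is one, and is lost otherwise.

\textbf{(3) Two classes of rides:} A bike rented at $i$ is ridden to $j$ with probability $p_{ij}$. It is parked there if a dock is free. Otherwise it is deflected to $l$ with probability $\alpha_{jl}$, and so on. The matrices $P$ and $A$ are stochastic with zero diagonals.

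\textbf{(4) Riding times:} A ride has a positive duration with finite mean, whose law may depend on its road and class. Given its origin and class, the destination and duration of a ride are independent of the arrival processes and of all earlier rides. In particular, riders do not delay each other. Simultaneous events are handled one at a time by a fixed rule.

\textbf{(5) Connectivity:} Every nonempty proper set $B\subset[N]$ contains a station $i$ with both $\sum_{j\notin B}p_{ij}>0$ and $\sum_{j\notin B}\alpha_{ij}>0$.

Condition (5) holds, for example, if the roads used by both classes form a strongly connected graph. Assumptions (1)--(5) are in force throughout.

\section{The Fluid Network}

In this section, we define fluid paths and record their basic properties. Let
\[
\theta=(P^{\top}-I)\lambda,\qquad T(z)=\theta+A^{\top}z^{+}-P^{\top}z^{-}.
\]
Here $z_i^{+}$ stands for the deflection rate at station $i$ and $z_i^{-}$ for its rate of lost users. Then $T_i(z)$ is the rate at which bikes reach $i$, minus the demand $\lambda_i$. For $x$ in the box $\mathcal{K}=\prod_i[0,K_i]$, let
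\[
\NN(x)=\{z:\ z_i>0\text{ only if }x_i=K_i,\ \ z_i<0\text{ only if }x_i=0\}.
\]

\begin{Def}
A fluid path is an absolutely continuous $\mathcal K$-valued function $x$ such that, for some measurable $z$ and almost every $t$,
\begin{equation}
\dot x(t)=T(z(t))-z(t),\qquad z(t)\in\NN(x(t)). \label{eq:fluid}
\end{equation}
A point $x\in\mathcal K$ is an equilibrium if $\NN(x)$ contains a fixed point of $T$.
\end{Def}

A fluid path conserves its mass $|x(t)|$. A \emph{mixture} is a matrix whose $i$th row, for every $i$, is a convex combination of the $i$th rows of $P$ and $A$. By the connectivity condition, every mixture is an irreducible stochastic matrix. The numbers $z_i^{+}-\tilde z_i^{+}$ and $\tilde z_i^{-}-z_i^{-}$ never have opposite signs, and their sum is $z_i-\tilde z_i$. Hence for all $z,\tilde z$ there is a mixture $G$ with
\begin{equation}
T(z)-T(\tilde z)=G^{\top}(z-\tilde z). \label{eq:mix}
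\end{equation}
In particular, $T$ is monotone. Part (a) of the next lemma is the usual contraction principle for monotone flow networks; compare \cite{CLS}.

\begin{Lem}\label{lem:basic}
(a) For two fluid paths on the same time interval, of equal or different masses, $|x(t)-\tilde x(t)|$ is nonincreasing.

(b) For a proper subset $J$ of $[N]$, at most one vector $z$ satisfies $z_i=T_i(z)$ for $i\in J$ and $z_i=0$ for $i\notin J$. We call it $z^{J}$ when it exists.

(c) Two distinct fixed points of $T$ satisfy $z<\tilde z$ or $z>\tilde z$.
\end{Lem}

\pf Write $w=z-\tilde z$. In (a), the definition of $\NN$ gives $(x_i-\tilde x_i)w_i\geq0$. So we can choose $s_i\in\{-1,1\}$ with $s_i(x_i-\tilde x_i)\geq0$ and $s_iw_i\geq0$. The derivatives of $x_i$ and $\tilde x_i$ agree almost everywhere on $\{x_i=\tilde x_i\}$. Thus, almost everywhere,
\[
\frac{d}{dt}|x-\tilde x|=s^{\top}(G^{\top}w-w)\leq|G^{\top}w|-|w|\leq0 .
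\]
In (b), the difference of two solutions vanishes off $J$ and satisfies $w_J=(G_{JJ})^{\top}w_J$. A proper principal submatrix of an irreducible stochastic matrix has spectral radius below one, so $w=0$. In (c), $w=G^{\top}w$, so $w$ is a multiple of the positive stationary vector of $G$. \eop

For a fluid path on $[0,\infty)$, let $J(t)=\{i:x_i(t)\in\{0,K_i\}\}$ be the set of problematic stations. Call $t>0$ \emph{regular} if $\dot x(t)$ exists and (\ref{eq:fluid}) holds. At such a time $\dot x_i=0$ for $i\in J(t)$. With $r=T(z)$, it follows that
\begin{equation}
z_i(t)=r_i(t)1_{\{i\in J(t)\}},\qquad \dot x_i(t)=r_i(t)1_{\{i\notin J(t)\}}. \label{eq:split}
\end{equation}
The \emph{settling time} is $\tau=\inf\{t:x(t)\text{ is an equilibrium}\}$. By Lemma \ref{lem:basic}(a), the path is constant from time $\tau$ on. At a regular time $t<\tau$ we have $\dot x(t)\neq0$, so $J(t)$ is proper and $z(t)=z^{J(t)}$.

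\section{Fluid Limits}

In this section, we show that the scaled system follows a fluid path. The observation may start at an arbitrary time, which will give long-run results in Section 5.

Let $Q_i^n(t)$ be the number of bikes parked at station $i$. Let $L_i^n(t)$ and $U_i^n(t)$ count the lost users and the deflections there up to time $t$.

\begin{Lem}\label{lem:tight}
For any deterministic times $a_n\geq0$, the processes
\[
\frac1n\Big(Q^n(a_n+nt),\ L^n(a_n+nt)-L^n(a_n),\ U^n(a_n+nt)-U^n(a_n)\Big),\quad t\geq0,
\]
are tight. Every limit $(x,l,u)$ is almost surely Lipschitz, and $x$ is a fluid path of mass $C$ with $z^{-}=\dot l$ and $z^{+}=\dot u$.
\end{Lem}

\pf We drop the superscript $n$, and $c$ denotes constants that do not depend on $n$ or on time. Let $W_i$ be the number of bikes riding toward $i$, and put $Z=Q+W$. Starting a ride from $i$ to $j$ adds $e_j-e_i$ to $Z$, and parking leaves $Z$ unchanged. Writing $\Delta$ for increments, we get
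\begin{equation}
\Delta Z=(P^{\top}-I)(\Delta S-\Delta L)+(A^{\top}-I)\Delta U+\Delta M. \label{eq:bal}
\end{equation}
Here $M$ sums, over the rides, the destination vector $e_j$ minus its conditional mean. Given the arrival processes, these terms are bounded martingale differences.

We use two standard renewal facts. First, $E|S(a+n)-S(a)|\leq cn$ uniformly in $a$. Second, $(S(a_n+nt)-S(a_n))/n\to\lambda t$ u.o.c.\ in probability for any $a_n\geq0$, because the residual interarrival times are tight.

\emph{Step 1: the number of rides.} Call a stretch of consecutive events short if it contains fewer than $g_n=\sum_i(K_i^n-C_i^n)$ user arrivals. Some station is never full during a short stretch. Otherwise, at its end at least $\sum_iK_i^n-|\Delta S|$ bikes would be parked, which is more than the fleet. So some coordinate of $\Delta U$ is zero. The kernel of $A^{\top}-I$ is spanned by a positive vector, so this matrix is injective on each coordinate hyperplane. By (\ref{eq:bal}) and $0\le\Delta L\le\Delta S$, every short stretch satisfies
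\begin{equation}
|\Delta U|\leq c\,(|\Delta Z|+|\Delta S|+|\Delta M|). \label{eq:U}
\end{equation}

Condition on the arrival processes, and cut the window $(a,a+n]$ at arrivals into at most $1+|\Delta S|/(g_n-1)$ short stretches. Stop one stretch at its $k$th deflection, if there is one, and let $\mu_k$ be the expected number of deflections in the stopped stretch. Since $|\Delta Z|\leq cn$, inequality (\ref{eq:U}) and the orthogonality of martingale differences give
\[
\mu_k\leq cn+c(n+\mu_k)^{1/2}.
\]
Hence $\mu_k\leq cn$ uniformly in $k$. Let $k\to\infty$, and use $g_n/n\to|K|-C>0$. We find that the expected number of rides begun in any window of length $n$ is at most $cn$. By Doob's inequality, $\Delta M/n\to0$ in probability, uniformly over any window of length $O(n)$.

\emph{Step 2: the roads.} Let $v$ be an integrable random variable that stochastically dominates each of the finitely many riding times. A ride begun in $(a-(k+1)n,a-kn]$ spends, in conditional expectation, at most $E\min\{(v-kn)^{+},n\}$ time units in $(a,a+n]$. These bounds sum over $k\geq0$ to $Ev$. A ride begun in $(a,a+n]$ itself contributes at most $Ev$. By Step 1,
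\[
E\int_a^{a+n}|W(t)|\,dt\leq cn .
\]
The total $|W|$ increases only at rentals. With $W=S=0$ at negative times, for every $\delta>0$ we therefore have
\[
|W(t)|\leq\frac1{\delta n}\int_{t-\delta n}^{t}|W(s)|\,ds+|S(t)-S(t-\delta n)| .
\]
Letting $n\to\infty$ and then $\delta\to0$ shows that $W/n\to0$ in probability, uniformly over any window of length $O(n)$.

\emph{Step 3: the limit.} Over an interval starting at $s$, we have $\Delta Z_i\geq-\Delta S_i-W_i(s)$ and $\sum_i\Delta Z_i=0$. Thus $|\Delta Z|\leq2|\Delta S|+2|W(s)|$. Fix $\delta$ with $\delta|\lambda|<|K|-C$. With probability tending to one, all subintervals of length at most $\delta n$ of a given window of length $O(n)$ are short. On these subintervals, by (\ref{eq:U}), the increments of $Q$, $L$ and $U$ are at most $c|\Delta S|$ plus a term that is uniformly $o(n)$ in probability. This proves tightness and the Lipschitz property.

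In the limit, (\ref{eq:bal}) becomes $\dot x=\theta-(P^{\top}-I)\dot l+(A^{\top}-I)\dot u$, and Step 2 gives $|x|=C$. Take an almost surely convergent representation. If $x_i>0$ on a compact interval, then $Q_i^n>0$ on the corresponding interval for large $n$, so $l_i$ is constant there. Likewise $u_i$ is constant where $x_i<K_i$. Hence (\ref{eq:fluid}) holds with $z=\dot u-\dot l$. \eop

\begin{The}[Fluid Limit Theorem]\label{thm:fluid}
There is a unique fluid path $x$ with $x(0)=(C_1,\ldots,C_N)^{\top}$, and $Q^n(nt)/n\to x(t)$ u.o.c.\ in probability.
\end{The}

\pf Apply Lemma \ref{lem:tight} with $a_n=0$. Lemma \ref{lem:basic}(a) shows that all limits coincide. \eop

\section{The Filling Order}

In this section, we rank the stations and show that the ranking determines both the equilibria and the direction of the motion.

We follow the fixed points of $T$ upward. Each coordinate changes sign once, as in the parametric pivoting method of \cite{PC}. Start from $z^{0}=-\lambda$, the fixed point at which every user is lost. Suppose that $z^{k}$ is a fixed point with a negative coordinate. Let $G^{k}$ be the mixture that takes row $i$ from $A$ if $z_i^k\geq0$ and from $P$ otherwise. Let $\pi^{k}>0$ be its stationary distribution, and put
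\begin{equation}
s_k=\min_{i:\,z_i^k<0}\frac{-z_i^k}{\pi_i^k},\qquad z^{k+1}=z^k+s_k\pi^k,\qquad B_{k+1}=\{i:z_i^{k+1}=0\}. \label{eq:alg}
\end{equation}
No coordinate crosses zero strictly between $z^k$ and $z^{k+1}$. Therefore $T(z^{k+1})-T(z^k)=s_k(G^k)^{\top}\pi^k=s_k\pi^k$, and $z^{k+1}$ is again a fixed point.

The construction stops after $m\leq N$ steps, and the \emph{blocks} $B_1,\ldots,B_m$ partition $[N]$. Write $B_{<k}$, $B_{\leq k}$ and $B_{>k}$ for the corresponding unions. Then $z^k$ is positive on $B_{<k}$, zero on $B_k$ and negative on $B_{>k}$. A \emph{filling order} is a numbering of the stations that lists $B_1$ first, then $B_2$, and so on. The blocks depend only on $(\lambda,P,A)$.

\begin{The}[Filling Order Theorem]\label{thm:order}
Number the stations in a filling order.

(a) A point of $\mathcal K$ is an equilibrium if and only if, for some $k$, the stations of $B_{<k}$ are full and those of $B_{>k}$ are empty.

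(b) Along every fluid path of mass $C$, each sum $x_1(t)+\cdots+x_j(t)$ is nondecreasing. The total variation of each $x_j$ on $[0,\infty)$ is at most $2D$.

(c) Every such path has settling time $\tau\leq\kappa D$, where $\kappa$ depends only on $(\lambda,P,A)$.

(d) Fix $P$ and $A$. For $\lambda$ outside a finite union of hyperplanes, every block is a single station. The only equilibrium of mass $C$ is then
\[
x_j^{*}=\min\{K_j,\ (C-K_1-\cdots-K_{j-1})^{+}\},\qquad j\in[N].
\]
\end{The}

\pf (a) If $x$ has the stated form, then $z^k\in\NN(x)$. Conversely, let $z\in\NN(x)$ be a fixed point. If $z$ is one of $z^1,\ldots,z^m$, we are done. If not, Lemma \ref{lem:basic}(c) gives $k\in\{0,\ldots,m\}$ such that $z>z^j$ for $1\leq j\leq k$ and $z<z^j$ for $j>k$. Then the stations of $B_{\leq k}$ are full and all others are empty.

(b) By (a), $y=(K_1,\ldots,K_j,0,\ldots,0)^{\top}$ is an equilibrium, in general of a different mass. With $F_j=x_1+\cdots+x_j$ we have
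\[
|x(t)-y|=|y|+C-2F_j(t).
\]
Lemma \ref{lem:basic}(a) shows that $F_j$ is nondecreasing. It lies in both $[0,C]$ and $[\,|y|-|K|+C,\,|y|\,]$, so it grows by at most $D$. Finally, $x_j=F_j-F_{j-1}$.

(c) Before time $\tau$, the speed $|\dot x|$ is one of the finitely many nonzero numbers $|T(z^J)-z^J|$. Let $v_0$ be the least of them; if there is none, then $\tau=0$. By (b), $v_0\tau\leq2ND$.

(d) Suppose that $i\neq j$ lie in $B_k$. The fixed point equation reads $\theta=(I-G^{\top})z^k$, where each row of $G$ is the corresponding row of $P$ or of $A$. Since $z_i^k=z_j^k=0$, the vector $\theta$ lies in one of finitely many subspaces of dimension at most $N-2$. The map $\lambda\mapsto\theta$ has rank $N-1$, so the preimage of each is a proper subspace. The formula for $x^*$ follows from (a). \eop

\begin{The}\label{thm:long}
Let $\mathcal E$ be the set of equilibria of mass $C$. Then
\[
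\lim_{n\to\infty}\ \sup_{t\geq\kappa D}E\big[\operatorname{dist}(Q^n(nt)/n,\mathcal E)\big]=0 .
\]
If $\mathcal E$ is a single point, as in Theorem \ref{thm:order}(d), then $\sup_{t\geq0}E|Q^n(nt)/n-x(t)|\to0$.
\end{The}

\pf Given any $t_n\geq\kappa D$, apply Lemma \ref{lem:tight} with $a_n=n(t_n-\kappa D)$. By Theorem \ref{thm:order}(c), every limit path is in $\mathcal E$ at time $\kappa D$. The scaled stocks are bounded, so the first claim follows. For the second, use Theorem \ref{thm:fluid} on $[0,\kappa D]$. \eop

\begin{Rem}
If $A=P$, every $\pi^k$ is the stationary distribution $\pi$ of $P$, and the stations fill in increasing order of $\lambda_i/\pi_i$. This agrees with the product form. In general the order depends on $A$. For example, let $N=3$, $\lambda=(1,2,2)^{\top}$ and $p_{ij}=1/2$ for $i\neq j$. Then $z^1=(0,-1,-1)^{\top}$, and station 2 fills strictly before station 3 exactly when $\alpha_{12}>1/2$.
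\end{Rem}

\section{The Sets of Problematic Stations}

In this section, we study the motion before it settles. A \emph{phase} is a maximal subinterval of $[0,\tau]$, of positive length, on which $x$ is affine. The set $J(t)$ is constant in the interior of a phase. Theorem \ref{thm:order} does not bound the number of phases, because a station that fills up can release empty stations, and a station that runs empty can release full ones.

\begin{The}[No Repetition Theorem]\label{thm:norepeat}
Every fluid path is piecewise affine, and different phases have different sets of problematic stations. There are at most $2^N-1$ phases.
\end{The}

\pf Let $t_1<t_2<\tau$ be regular times with $J(t_1)=J(t_2)$. We show that $z$ is constant on the regular times of $[t_1,t_2]$; only these times are considered below. The functions $z$ and $r=T(z)$ take finitely many values. Let $\overline z,\underline z$ and $\overline r,\underline r$ be their coordinatewise maxima and minima. Suppose that $d=\overline z-\underline z\neq0$.

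\emph{Step 1: $d>0$ and $\overline z=\overline r=T(\overline z)$.} We first claim that
\begin{equation}
\underline r_i\leq\underline z_i\leq\overline z_i\leq\overline r_i\qquad\text{whenever }d_i>0. \label{eq:range}
\end{equation}
If $\underline r_i\leq0\leq\overline r_i$, this follows from (\ref{eq:split}). If $\underline r_i>0$, then $x_i$ is nondecreasing. The station is never empty, since it would then have $z_i=r_i>0$. So $1_{\{i\in J(t)\}}$ is nondecreasing, and it is constant because $J(t_1)=J(t_2)$. As $d_i>0$, the constant is one, and $z_i=r_i$ throughout. The case $\overline r_i<0$ is symmetric. This proves (\ref{eq:range}).

Monotonicity gives $T(\underline z)\leq\underline r\leq\overline r\leq T(\overline z)$. Hence $d\leq T(\overline z)-T(\underline z)=G^{\top}d$ for a mixture $G$. Both sides have the same sum, so they are equal, and irreducibility gives $d>0$. Now (\ref{eq:range}) holds for every $i$, and the equality $d=T(\overline z)-T(\underline z)$ forces $\overline z=\overline r=T(\overline z)$.

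\emph{Step 2: choice of a time.} Let $O=\{i:\overline z_i=0\}$. We find $t$ and $j$ with
\begin{equation}
O\subset J(t)\qquad\text{and}\qquad r_j(t)=\overline z_j . \label{eq:time}
\end{equation}
For $i\in O$ we have $r_i\leq0$, so $x_i$ is nonincreasing. Also $\underline z_i<0$, so station $i$ is empty at some time, and hence at $t_2$. Thus $O\subset J(t_2)=J(t_1)$. If some $j\in O$ is full at $t_1$, then $0\leq z_j(t_1)=r_j(t_1)\leq0$, and we take $t=t_1$. Otherwise all stations of $O$ are empty throughout. We then take any $j$ and a time $t$ at which $r_j$ is maximal.

\emph{Step 3: propagation.} By (\ref{eq:mix}), $\overline z-r(t)=G^{\top}(\overline z-z(t))$ for some mixture $G$, and $\overline z-z(t)\geq0$. Suppose that $r_j(t)=\overline z_j$ and $G_{ij}>0$. Then $z_i(t)=\overline z_i$. Either $z_i(t)\neq0$ or $i\in O$, so $i\in J(t)$ in both cases. Hence $r_i(t)=z_i(t)=\overline z_i$. Starting from (\ref{eq:time}) and using irreducibility, we obtain $r(t)=z(t)=\overline z$. So $\dot x(t)=0$, which contradicts $t<\tau$.

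For each proper set $J$, the path is therefore affine on the convex hull of the regular times $t<\tau$ with $J(t)=J$. These at most $2^N-1$ intervals cover almost all of $[0,\tau]$, so $x$ is piecewise affine. If two phases had the same set, then $x$ would be affine across both, contrary to their maximality. \eop

We next show that exponential growth does occur. For $0<\eta<1$, call a system \emph{$\eta$-homogeneous} if $A=P$ is doubly stochastic, $C=N/2$, and
\[
K_i=1,\qquad|\lambda_i-1|\leq\eta,\qquad|(N-1)p_{ij}-1|\leq\eta\quad(i\neq j).
\]
Such a system satisfies the connectivity condition.

A \emph{circuit} is a list of functions $u_1,\ldots,u_\nu$, called cells. Cell $a$ has an initial value $u_a(0)\geq0$ and a \emph{drive} $b_a+\sum_{c<a}V_{ac}\dot u_c$, with coefficients of either sign. Its velocity equals its drive, except that it stays at $0$ while the drive is negative. If the cell is given a ceiling, it likewise stays at the ceiling while the drive is positive. By induction on $a$, the cells are well defined and piecewise affine. Whatever the ceilings,
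\begin{equation}
|\dot u_a|\leq\mu_a,\qquad\text{where }\mu_a=|b_a|+\sum_{c<a}|V_{ac}|\mu_c . \label{eq:mu}
\end{equation}
To produce negative coefficients from nonnegative routing, we pair each station with a mirror station in which bikes and free docks are exchanged. Doubling the variables in this way is a known device for monotone systems \cite{ESS}.

\begin{Lem}\label{lem:embed}
Fix a circuit, a horizon $H$, $\eta\in(0,1)$ and $N\geq2\nu$. For small $\varepsilon>0$, giving cell $a$ the ceiling $\varepsilon^{-a}$ does not change the circuit on $[0,H]$. With these ceilings, some $\eta$-homogeneous system of $N$ stations has a fluid path with $x_a(t)=\varepsilon^au_a(t)$ for $a\leq\nu$ and all $t\geq0$. For rational data and $N=2\nu$, a suitable $\varepsilon$ and the system can be computed in polynomial time.
\end{Lem}

\pf The first claim holds once $\varepsilon^{-1}>u_a(0)+H\mu_a$ for all $a$. We have $\dot u=b+V\dot u-\zeta$, where $\zeta_a$ is positive only at the ceiling and negative only at $0$. The matrix $R=I-(I-V)^{-1}$ is strictly lower triangular, and $\dot u=(I-R)(b-\zeta)$. Put $\Lambda=\operatorname{diag}(\varepsilon,\ldots,\varepsilon^{\nu})$ and $\hat R=\Lambda R\Lambda^{-1}$, so that $|\hat R_{ac}|\leq\varepsilon|R_{ac}|$.

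Let $\Phi$ be the $N\times\nu$ matrix with $\Phi w=(w,-w,0)$, and let $\beta=N/(N-1)$. Define
\[
A=P=\frac{\one\one^{\top}-I}{N-1}+\frac{\beta}{2}\Phi\hat R^{\top}\Phi^{\top},\qquad\lambda=\one-\frac1\beta\Phi\Lambda b .
\]
The diagonal of $P$ is zero, and its row and column sums are one because $\Phi^{\top}\one=0$. The bounds on $p_{ij}$ and $\lambda_i$ hold once $\varepsilon N|R_{ac}|\leq\eta$ and $\varepsilon|b_a|\leq\eta$ for all $a,c$. Since $\Phi^{\top}\Phi=2I$, we have $(P^{\top}-I)\Phi=-\beta\Phi(I-\hat R)$.

Set $x=(\Lambda u,\ \one-\Lambda u,\ \one/2)$ and $z=\Phi\Lambda\zeta/\beta$. Then $|x|=N/2$, $z\in\NN(x)$, and
\[
T(z)-z=(P^{\top}-I)(\lambda+z)=\Phi(I-\hat R)\Lambda(b-\zeta)=\Phi\Lambda\dot u=\dot x .
\]
For rational data, all numbers used have polynomially many bits. \eop

\begin{The}\label{thm:many}
Let $N\geq4$, $q=\lfloor N/4\rfloor$ and $0<\eta<1$. Some $\eta$-homogeneous system of $N$ stations has a fluid path with at least $2^{q}$ phases, along which one station runs empty at least $2^{q-1}$ separate times.
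\end{The}

\pf Work on $[0,H)$ with $H=2^q$. Let $\sigma_h$ be the function of period $h$ that equals $1$ on the first half of each period and $0$ on the second. A cell with initial value $H/2$ and drive $-1$ has velocity $-\sigma_H$.

Suppose that $\sigma_h$ is an affine function of the velocities of the cells built so far. Add the following two cells, both of period $h$:
\[
\begin{array}{c|c|c|c}
\text{cell}&\text{initial value}&\text{drive}&\text{velocity on the four quarters}\\ \hline
u^{h}&0&\frac32\sigma_h-1&\frac12,\ \frac12,\ -1,\ 0\\[2pt]
\tilde u^{h}&h/4&\frac12-\frac32\sigma_h&-1,\ 0,\ \frac12,\ \frac12
\end{array}
\]
Then $\sigma_{h/2}=\frac12-\dot u^{h}-\dot{\tilde u}^{h}$, so we can continue with $h/2$. For $h=2$, the cell $u^{h}$ is cell number $2q$. It rises from zero and falls back in each of its $2^{q-1}$ periods. Now apply Lemma \ref{lem:embed} to the first $2q$ cells. \eop

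The same clock can drive a computation. The \emph{stock-out problem} has as input rational data $(\lambda,P,A,K,x(0))$, a station $i$ and a rational $\gamma>0$, all in binary. It is promised that the data satisfy the assumptions of Section 2, and that $\min_{t\geq0}x_i(t)$ is either $0$ or at least $\gamma$. The task is to decide which. We use two standard facts \cite{Pap}: truth of quantified Boolean formulas in 3-conjunctive normal form is PSPACE-complete, and nondeterministic polynomial space equals PSPACE.

\begin{The}\label{thm:pspace}
The stock-out problem is PSPACE-complete. It remains so for $\eta$-homogeneous systems, for every fixed $\eta\in(0,1)$.
\end{The}

\pf \emph{Hardness.} Take a formula $\mathsf Q_qy_q\cdots\mathsf Q_1y_1\,\varphi$, where $\varphi$ has $p$ clauses. Let $H=2^q$, and continue the preceding clock down to $\sigma_1$. The indicator $\rho_h$ of the third quarter of each period of length $h\geq2$ can be used in drives, since $\rho_h=\sigma_h/2-\dot u^{h}$. On each unit time slot, give $y_j$ the value $\sigma_{2^j}$.

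For each clause, add a cell with initial value $0$ and drive
\[
2-2\,(\text{number of true literals in the clause})-4\sigma_1 .
\]
This cell is at $0$ in the middle of each slot. At the end of the slot it equals $1$ if the clause is false, and $0$ otherwise. Let $g_0$ be minus the sum of these cells. It is Lipschitz on $[0,H]$ with constant $\ell_0=8p$.

Suppose that $g_{j-1}$ has been built and has Lipschitz constant $\ell=\ell_{j-1}$ on $[0,H]$. Let $h=2^j$, and let $s=1$ if $\mathsf Q_j=\exists$ and $s=-1$ otherwise. Add a cell $w$ with initial value $0$ and drive
\[
-s\dot g_{j-1}+2\ell(2\rho_h-1).
\]
Put $g_j=g_{j-1}+sw$, which has Lipschitz constant $\ell_j=4\ell$. The drive is positive on the third quarter of a period and at most $-\ell$ elsewhere. Consider a period with midpoint $t'$ and end $t''$. If $w\leq\ell h/2$ at its start, then $w(t')=0$ and
\[
w(t'')=\big(s\,(g_{j-1}(t')-g_{j-1}(t''))\big)^{+}\leq\ell h/2 .
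\]
By induction this holds in every period. So $g_j(t'')$ is the maximum of $g_{j-1}(t')$ and $g_{j-1}(t'')$ if $s=1$, and their minimum if $s=-1$. It follows that $g_q(H)=0$ if the formula is true, and $g_q(H)\leq-1$ if it is false.

Add a cell with initial value $H$ and drive $-1$; its velocity is $-1_{[0,H)}$ at all times. By (\ref{eq:mu}), we can compute a number $\mu>\sup_{t\geq0}|\dot g_q|$ that is valid for all ceilings. Add a last cell with initial value $\frac12+\mu H$ and drive $\dot g_q+\mu(1-2\cdot1_{[0,H)})$. This drive is negative before $H$ and positive afterwards. Since $g_q(0)=0$, the minimum of the last cell is $(\frac12+g_q(H))^{+}$. It is $\frac12$ for a true formula and $0$ for a false one. The circuit has $\nu=O(p+q)$ cells and coefficients with polynomially many bits. Lemma \ref{lem:embed} completes the reduction, with $i=\nu$ and $\gamma=\varepsilon^{\nu}/2$.

\emph{Membership.} A nondeterministic machine keeps a point $\xi$, initially $x(0)$, and accepts as soon as $\xi_i<\gamma/2$. In each of at most $2^N$ rounds, it guesses rational $\xi'$, $z$ and $h\geq0$ with polynomially many bits. It computes $\xi''=\xi'+h(T(z)-z)$ and checks that
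\[
|\xi'-\xi|\leq2^{-N-2}\gamma,\qquad\xi',\xi''\in\mathcal K,\qquad z\in\NN(\xi')\cap\NN(\xi'').
\]
It then replaces $\xi$ by $\xi''$. Each checked segment is a fluid path. By Lemma \ref{lem:basic}(a), $\xi$ stays within $\gamma/4$ of a point of the true path, so acceptance implies $\min_tx_i(t)=0$.

Conversely, if $x_i$ reaches zero, it first does so at time $0$ or at the end of a phase. By Theorem \ref{thm:norepeat}, the machine can spend one round on each phase. In a phase, $z=z^J$ solves a nonsingular linear system formed from the data, so $z$ and $v=T(z)-z$ have polynomially many bits. The duration is at most $|K|/|v|$. For an integer $k$, round the duration down to a multiple of $2^{-k}$. Round the $j$th starting coordinate to a multiple of $2^{-k}K_j$, downward if $v_j\geq0$ and upward otherwise. The rounded segment stays in $\mathcal K$ and has the same coordinates on $J$. Its ends move by at most $2^{-k}(|K|+|v|)$. A polynomially large $k$ therefore gives an accepting run. \eop

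\begin{Rem}
The gap $\gamma$ in this reduction and the oscillations in Theorem \ref{thm:many} are exponentially small. For the oscillations this is unavoidable: by Theorem \ref{thm:order}(b), a stock can rise by $\delta$ and fall back at most $D/\delta$ times.
\end{Rem}

\section{Performance Analysis}

In this section, we compute the long-run rates of lost users and deflections, and then examine how they depend on the fleet.

\begin{The}\label{thm:rates}
Suppose that $K(B_{<k})<C<K(B_{\leq k})$. For any $t_n\geq\kappa D$, in probability,
\[
\frac{L^n(nt_n+n)-L^n(nt_n)}{n}\to(z^k)^{-},\qquad\frac{U^n(nt_n+n)-U^n(nt_n)}{n}\to(z^k)^{+}.
\]
\end{The}

\pf Apply Lemma \ref{lem:tight} with $a_n=n(t_n-\kappa D)$. In every limit, $z(t)$ is a fixed point of $T$ for almost every $t>\kappa D$. If $z(t)>z^k$, the stations of $B_{\leq k}$ are full, so $C\geq K(B_{\leq k})$. If $z(t)<z^k$, the stations outside $B_{<k}$ are empty, so $C\leq K(B_{<k})$. Both are excluded, and Lemma \ref{lem:basic}(c) gives $z(t)=z^k$. \eop

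The \emph{failure rate}, which counts lost users and deflections together, thus equals $f_k=|z^k|$ on the whole $k$th range of fleet sizes. By (\ref{eq:alg}), its jumps are
\begin{equation}
f_{k+1}-f_k=s_k\big(2\pi^k(B_{\leq k})-1\big),\qquad1\leq k<m. \label{eq:jump}
\end{equation}

\begin{The}\label{thm:shape}
(a) Let $A=P$ have stationary distribution $\pi$. Then $f_k$ decreases up to the first $k$ with $\pi(B_{\leq k})\geq1/2$, and is nondecreasing from there on.

(b) Let $N\geq5$, and let $d_3,\ldots,d_{N-2}$ be any nonzero real numbers. There are $\lambda$, $P$ and $A$, with all off-diagonal entries of both matrices positive, such that $B_k=\{k\}$ for all $k$ and
\[
f_{k+1}-f_k=d_k,\qquad3\leq k\leq N-2 .
\]
\end{The}

\pf Part (a) follows from (\ref{eq:jump}), since $\pi^k=\pi$ for all $k$.

For (b), let both matrices send $2\to1$, $1\to N$ and $N-1\to N$ with probability one. Let both send $N$ to $j\in\{3,\ldots,N-2\}$ with probability proportional to $2^j$. From such a station $j$, the matrix $P$ sends $j\to2$. The matrix $A$ sends $j\to1$ if $d_j>0$, and $j\to N-1$ if $d_j<0$.

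Let $G^k$ take its first $k$ rows from $A$ and the others from $P$. Every state leads to $N$, so $G^k$ has a unique stationary distribution $\pi^k$. Fix $3\leq k\leq N-2$, and score $+1$ for each visit to $\{1,\ldots,k\}$ and $-1$ for each other visit. An excursion from $N$ through $j>k$ visits $N,j,2,1$ and scores $0$. An excursion through $j\leq k$ visits $N,j,1$ or $N,j,N-1$ and scores $\operatorname{sgn}d_j$. Hence the number
\[
c_k=2\pi^k(\{1,\ldots,k\})-1
\]
has the sign of $\sum_{j=3}^{k}2^j\operatorname{sgn}d_j$, which is the sign of $d_k$.

Now mix both matrices with a small multiple of uniform routing to the other stations. By continuity of a unique stationary distribution, the signs of the $c_k$ are unchanged. From here on, $\pi^k$ and $c_k$ refer to the perturbed matrices. Put $s_k=d_k/c_k>0$ for $3\leq k\leq N-2$, and $s_k=1$ for $k=0,1,2,N-1$. Define
\[
\lambda_i=\sum_{l=0}^{i-1}s_l\pi_i^l>0 .
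\]
The $i$th coordinate of $-\lambda+\sum_{l<k}s_l\pi^l$ is negative for $k<i$, zero for $k=i$ and positive for $k>i$. By induction, these vectors are the $z^k$ of (\ref{eq:alg}), and $B_k=\{k\}$. Formula (\ref{eq:jump}) gives the prescribed jumps. \eop

With alternating signs in (b), the sequence $f_k$ has $N/2-O(1)$ strict local minima. Local search over the fleet size can then stop arbitrarily far above the least failure rate. The best range of fleet sizes is still easy to find, since one pass of (\ref{eq:alg}) yields every $f_k$.

\section{Concluding Remarks}

For large stations and constant rates, one ranking of the stations determines the equilibria, the direction of the fluid motion and the long-run failure rates. The successive sets of problematic stations never repeat, although there can be exponentially many of them. The following questions remain open:

\begin{itemize}
\item finding the exponential growth rate of the largest number of phases, which our bounds place between $2^{1/4}$ and $2$;
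\item describing the equilibria when $P$ and $A$ are irreducible but some mixture of them is not; and
\item determining the stationary fluctuations around $x^{*}$ when $A\neq P$.
\end{itemize}

\end{document}
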